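# Characterizing Linearizable Perfect Matching and Linear Matroid Intersection Problems of Every Fixed Degree in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A 0-1 program with a polynomial objective is *linearizable* if some affine function agrees with the objective at every feasible solution. Waddell and Adams characterized the linearizable quadratic assignment problems by identifying all equations valid in the variable space of the level-1 reformulation-linearization technique (RLT). This paper determines the valid equations at every fixed level, for the perfect matchings of an arbitrary graph and for the common bases of two matroids given by matrices. For each fixed degree, over the rationals or a fixed finite field, we compute a basis of these equations in deterministic polynomial time. As a consequence, linearizability is decidable in polynomial time and, over the rationals, is equivalent to the boundedness of a linear program that can be constructed in polynomial time. Another consequence is a deterministic polynomial algorithm for finding a perfect matching that satisfies a fixed number of fixed-degree congruences modulo a fixed prime. The main tool is a theorem on the nullities that an alternating matrix attains when its diagonal blocks vary. The exponent of the running time depends on the degree, and we give no explicit bound on it.

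**Key Words:** linearizable, RLT, perfect matching, matroid intersection, valid equations, derandomization

## 1 Introduction

Consider the problem

$$\text{P: minimize}\ \{f(x):x\in X\},$$

where $f$ is a multilinear polynomial of degree at most $d$ and $X\subseteq\{0,1\}^n$ is of one of two types.

- **(M)** $X$ consists of the perfect matchings of a given graph with $n$ edges.
- **(I)** $X$ consists of the sets of $\rho$ columns that are linearly independent in each of two given $\rho\times n$ matrices $M_1$ and $M_2$.

All data lie in a field $\mathbb F$, which is $\mathbb Q$ or, for questions that concern only equations, a fixed finite field. The quadratic assignment problem (QAP) has $d=2$ and a complete bipartite graph. Other instances have forbidden assignments, nonbipartite pairings, cycle covers, spanning trees, or arborescences as their solutions.

An equation $g=0$ is *valid* if it holds at every $x\in X$. Problem P is *linearizable* if $f-\hat f=0$ is valid for some affine $\hat f$, and it can then be solved by a weighted matching or matroid intersection algorithm. The difficulty lies in recognizing this situation, since the definition imposes exponentially many conditions.

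Earlier works resolve the difficulty for particular feasible sets. The paper [11] recognizes linearizable QAPs. Waddell and Adams [19] show that the level-1 RLT form of the QAP implies every valid quadratic equation, and they deduce that an instance is linearizable exactly when a linear program is bounded. They propose higher levels and other feasible sets as directions for study. The paper [5] treats quadratic spanning trees on special graphs, [6] gives sufficient conditions for cycle covers, and [3] handles paths in acyclic digraphs for all fixed degrees. The paper [2] describes the valid equations for perfect matchings of complete graphs. A spanning set of the linearizable objectives is also what the strongest bound of [10] requires.

For arbitrary graphs, random evaluation of a Pfaffian in the manner of [12] tests validity, but a deterministic test is a different matter. Already one quadratic equation over $\mathbb F_2$ expresses that a given orientation is Pfaffian. The bipartite case of that question was settled by the structure theory of [14, 16], and the general case was recently placed in coRP [15]. Recent deterministic work on exact matching, such as [7], prescribes the value of a linear function and does not treat general polynomials.

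The primary contribution of this paper is Theorem 4.3: *for every fixed $d$, a basis of all valid equations of degree at most $d$ can be computed in deterministic polynomial time for every $X$ of type (M) or (I).* No assumption is made on the graph or the matrices.

Our approach attaches to $g$ a generating polynomial that vanishes identically exactly when $g=0$ is valid. We show that, at any point where certain small submatrices have their generic ranks, a nonzero generating polynomial vanishes only to bounded order. Two earlier ideas lead in this direction. The paper [17] tests identities by shifting to a suitable point and proving that a long monomial cannot be represented there. The paper [1] shows that principal minors of order at most four determine all the others, under a rank condition obtained by a generic shift. The new ingredient here is Theorem 3.10, which excludes long monomials for all degrees and all characteristics.

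Section 2 gives the algebraic formulation and a roadmap. Section 3 proves Theorem 3.10, and Section 4 derives the algorithm and the condition for linearizability. Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 RLT Variable Space and Roadmap for Computing Valid Equations

### 2.1 Valid Equations in Pfaffian Form

The level-$(d-1)$ RLT variable space has, besides $x$, a variable $w_S$ for each product $\prod_{j\in S}x_j$ with $2\le |S|\le d$. The linear equations satisfied by all lifted feasible points are precisely the valid multilinear equations of degree at most $d$.

Let $E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Throughout, $Y=\operatorname{diag}(y_jE)$ and $Z=\operatorname{diag}(z_jE)$ denote block diagonal matrices of the appropriate size. Given vectors $u_j,v_j\in\mathbb F^{2\rho}$, put $W=[u_1\ v_1\ \cdots\ u_n\ v_n]$ and $K(z)=WZW^{\top}$. The standard Pfaffian expansion is

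$$\operatorname{Pf}K(z)=\sum_x\omega(x)z^x,$$

where $x$ ranges over the selections of $\rho$ pairs and $\omega(x)$ is the determinant of the selected vectors.

For type (M), let $u_j$ and $v_j$ be the unit vectors of the ends of edge $j$, so that $K$ is the Tutte matrix. For type (I), let $u_j$ be column $j$ of $M_1$ followed by $\rho$ zeros, and let $v_j$ be column $j$ of $M_2$ preceded by $\rho$ zeros. In both cases

$$X=\{x:\omega(x)\ne0\}.\tag{1}$$

Emptiness of $X$ can be tested in polynomial time, so we assume $X\neq\emptyset$.

The equation $g=0$ is valid if and only if

$$F_g(z)=\sum_{x\in X}g(x)\,\omega(x)\,z^x$$

is the zero polynomial. The products $\prod_{j\in\Delta}(1-x_j)$ with $|\Delta|\le d$ form a basis of the multilinear polynomials of degree at most $d$. If $g$ has coordinates $g_\Delta$ in this basis, then

$$F_g(z)=\sum_{|\Delta|\le d}g_\Delta\operatorname{Pf}K(z)\big|_{z_j=0\ \forall j\in\Delta}.\tag{2}$$

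Thus $F_g$ can be evaluated in polynomial time.

### 2.2 Roadmap

A matrix is *alternating* if it is skew-symmetric with zero diagonal. Our alternating matrices are divided into $2\times2$ blocks, one block row and column for each index. We write $A[I,J]$ for the submatrix on block rows $I$ and block columns $J$, and abbreviate $A[I,I]$ to $A[I]$. Nullity is denoted by $\operatorname{null}$. Put $A(z)=W^{\top}K(z)^{-1}W$.

**Definition 2.1.** *A point $a$, with coordinates in an extension of $\mathbb F$, is **$c$-generic** if $K(a)$ is invertible and $\operatorname{rank}A(a)[I,J]$ equals the rank of $A(z)[I,J]$ over $\mathbb F(z)$ for all disjoint $I,J$ of size at most $c$.*

**Definition 2.2.** *Let $A$ be alternating, with index set $T$, over an algebraically closed field $\Omega$.*

- *Put $\nu(A)=\max\{\operatorname{null}(A+Y):y\in\Omega^T\}$.*
- *Call $A$ **$c$-stable** if, for all disjoint $I,J\subseteq T$ of size at most $c$, the rank of $(A[T']+Y)^{-1}[I,J]$ over $\Omega(y)$ is the same for all $T'$ with $I\cup J\subseteq T'\subseteq T$.*

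Suppose that a nonzero $F_g$ vanishes to high order at a $c$-generic point. Section 4.1 shows that this produces a large $c$-stable matrix with $\nu\le 4d$. Section 3 shows that no such matrix exists when $c$ is large. It then remains to find a $c$-generic point, which classical algorithms allow us to do.

## 3 Identification of Large Nullities

We pass from hypothetical counterexamples to an infinite homogeneous array. By Lemma 6.1, large nullity can always be reached after deleting some indices. We show that, once finitely many preliminary deletions have been made, further deletions change the array too little to account for that nullity.

### 3.1 Limit Arrays

An *array* is an alternating block matrix, indexed by a subset of $\mathbb Q$, over an algebraically closed field $\mathbb L$. A *relation* of a family of field elements is an integer polynomial that vanishes on it. A second family *specializes* the first if it satisfies all relations of the first, and the two are *equivalent* if they have the same relations. The *dimension* of a finite family, written $\dim$, is its transcendence degree over the prime field. We use four standard facts.

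- **(F1)** A surjection between finitely generated domains over a field is an isomorphism if it does not lower the transcendence degree.
- **(F2)** The *tangent space* of a finite family, namely the common kernel of the differentials of its relations, has the dimension of the family. This holds because prime fields are perfect.
- **(F3)** Rank and transcendence degree are submodular. If either depends only on the number of members chosen from a collection, it is a concave function of that number. Its increments are then nonincreasing and reach an eventual value, called the *slope*.
- **(F4)** Solvability of a polynomial system in an algebraically closed field depends only on the relations of its coefficients.

**Definition 3.1.** *An array $G$ indexed by $\mathbb Q$ is **admissible** if there is a $D$ such that the following hold for all finite $S$.*

- **(A1)** *The relations of $G[S]$, with $S$ listed in increasing order, depend only on $|S|$.*
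- **(A2)** *$G[S]$ is invertible, and $G[S]^{-1}+Y$ specializes $G[S]^{-1}$ for every $y$.*
- **(A3)** *$\operatorname{null}(\mathrm{Id}+G[S]Y)\le D$ for every $y$.*

For finite $U$, let $G/U=G-G[\cdot,U]\,G[U]^{-1}G[U,\cdot]$, indexed by the complement of $U$. The block inversion formula gives

$$(G/U)[S]^{-1}=\big(G[S\cup U]^{-1}\big)[S],\tag{3}$$

so this operation deletes $U$ from the inverse. Call $G$ *rank-preserving* if $(G/U)[I,J]$ and $G[I,J]$ have equal ranks for all pairwise disjoint finite $I,J,U$.

**Lemma 3.1.** *If an array $G$ satisfies (A2) and (A3), then so does $G/U$, with $D+2|U|$ in place of $D$. Moreover, for $S$ disjoint from $U$, the matrix*

$$G[S]-G[S,U]\,(G[U]+Z)^{-1}G[U,S]\tag{4}$$

*specializes $G[S]$ whenever it is defined. In particular, $G/U$ specializes $G$.*

*Proof.* The first assertion follows from (3), since deleting $2|U|$ rows and the same columns raises nullity by at most $2|U|$. For indeterminate $z$, the matrix (4) is the $S$-block of $(G[S\cup U]^{-1}+(0\oplus Z^{-1}))^{-1}$. After clearing denominators, (A2) shows that it satisfies the relations of $G[S]$. These identities persist at every $z$ where (4) is defined, including $z=0$. □

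The next lemma is the usual construction of indiscernibles [9].

**Lemma 3.2.** *Let $A_1,A_2,\ldots$ have ordered index sets whose sizes tend to infinity, and suppose $\nu(A_k)\le D$. Put $G_k=(A_k+Y)^{-1}$ with $y$ indeterminate. There is an admissible array $G$ with the following property. For each $s$, every first-order statement about fields that holds for $G_k[S]$, for all large $k$ and all $S$ of size $s$, also holds for all $G[S]$ with $|S|=s$.*

*Proof.* Regard $G_k$ over the algebraic closure of its field. The matrix $G_k[S]^{-1}$ is a Schur complement of $A_k+Y$, and it equals $Y[S]$ plus a matrix free of the $y_j$, $j\in S$. Hence (A2) holds for $G_k$, and so does (A3) by (F4).

Introduce constants for the entries of $G$. Write down the axioms of algebraically closed fields, (A1)–(A3), and the statements in question. Finitely many of these mention only finitely many indices and polynomials. By Ramsey's theorem they hold on a suitable subset of the indices of some $G_k$. The compactness theorem supplies $G$. □

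Fix an admissible $G$. For $\ell<m$, let $q$ be the transcendence degree of the block $G_{\ell m}$ over the field generated by all blocks other than $G_{\ell m}$ and $G_{m\ell}$. It does not depend on the pair, by (A1) and the order automorphisms of $\mathbb Q$. Write $I<J$ if every element of $I$ precedes every element of $J$.

**Lemma 3.3.** *For sets $I<J$ and $S$ of size at most $t$,*

$$\dim G[I,J]\le qt^2+O(t),\qquad \dim G[S]\le \tfrac12qt^2+O(t\log t).$$

*Proof.* There is a finite set $B$, avoiding $\ell$ and $m$, such that $G_{\ell m}$ has transcendence degree $q$ over the entries of $G[B\cup\ell]$ and $G[B\cup m]$. Enlarge $B$ to contain a point between $\ell$ and $m$. By (A1) we may place $I$ in the gap of $B$ containing $\ell$, and $J$ in the gap containing $m$. The matrices $G[B\cup i]$, $i\in I\cup J$, have $O(t)$ entries in total. Over them, each block of $G[I,J]$ contributes at most $q$. This gives the first bound. The second follows by repeatedly halving $S$. □

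### 3.2 Terminal Windows

Let $L$ and $R$ be the sets of rationals below $0$ and above $1$, respectively. A *window* is the restriction $H$ of $G/U$ to $L\cup\Lambda\cup R$, where $U\subset(0,1)$ is finite and $\Lambda$ is one of the open rational intervals, or *gaps*, into which $U$ divides $(0,1)$. It is *terminal* if, for every finite $U'\subset\Lambda$ and every gap $\Lambda'$ of $U'$ in $\Lambda$, the arrays $H/U'$ and $H$ are equivalent on $L\cup\Lambda'\cup R$.

Lemma 6.2 provides a terminal window $H$, which we now fix. It satisfies (A2), and it satisfies (A3) with some bound $D'$. It obeys the bounds of Lemma 3.3 because it specializes $G$. Its relations on a finite set depend only on the numbers of indices taken from $L$, $\Lambda$, and $R$.

For $S\subset\Lambda$, let $\mathbb K_S$ be the field generated by the entries of $H[L\cup R\cup\ell]$, $\ell\in S$. For $\ell<m$ in $\Lambda$, consider the linear forms on $2\times2$ matrices whose coefficients and whose value at $H_{\ell m}$ all lie in $\mathbb K_{\{\ell,m\}}$. Let $Q_{\ell m}\subseteq\mathbb L^{2\times2}$ be their common kernel, and let $p$ be its dimension. Then $p$ is independent of the pair, and $H_{\ell m}$ has transcendence degree at most $p$ over $\mathbb K_{\{\ell,m\}}$.

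**Lemma 3.4.** *Let $S,U'\subset\Lambda$ be finite and disjoint. Put $H'=H/U'$, and define $\mathbb K'_S$ from $H'$. The correspondence of entries extends to an isomorphism $\iota:\mathbb K_S\to\mathbb K'_S$.*

*Proof.* Fix a finite $B\subset L\cup R$, and put $e_\ell=H[B\cup\ell]$ and $e'_\ell=H'[B\cup\ell]$. Let $\delta(s)$ be the dimension of any $s$ of the $e_\ell$. By (F3), its increments equal its slope $\kappa$ from some $s_0$ onward. Since $H$ is terminal, any $s$ of the $e'_\ell$ from a single gap of $U'$ also have dimension $\delta(s)$.

Now fix finitely many $e'_m$ from the other gaps. Over these, the transcendence degree of $s$ members from the given gap is a concave function of $s$, and it is at least $\delta(s)-O(1)$. All its increments are therefore at least $\kappa$.

Enlarge $S$ to contain $s_0$ indices of the first gap, and add the gaps one at a time. We obtain $\dim(e'_\ell:\ell\in S)\ge\delta(|S|)$. This family specializes $(e_\ell:\ell\in S)$, so the two are equivalent by (F1). As $B$ was arbitrary, the lemma follows. □

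Given an even $k\ge2$, take any $S_1\subset\Lambda$ of size $\binom k2$ and apply Lemma 6.1 to $H[S_1]^{-1}$. By (3), there are a partition $S_1=S\cup U'$ and a vector $y$ for which $H'=H/U'$ satisfies

$$\operatorname{null}(\mathrm{Id}+H'[S]Y)\ge k.\tag{5}$$

**Lemma 3.5.** *We have $p>q$.*

*Proof.* Suppose $p\le q$, and choose $S,U'$ as in (5) with $k>D'$. Since $H'$ specializes $H$, the isomorphism $\iota$ extends to a surjection

$$\mathbb K_S\big[H[S]\big]\longrightarrow\mathbb K'_S\big[H'[S]\big].$$

The left side has transcendence degree at most $p\binom{|S|}2$ over $\mathbb K_S$.

Consider the field generated by all blocks of $G$ except those joining two distinct indices of $S$. It contains $\mathbb K'_S$ and the entries of each difference $H'_{\ell m}-G_{\ell m}$. By the definition of $q$, the right side thus has transcendence degree at least $q\binom{|S|}2$ over $\mathbb K'_S$. By (F1), $H[S]$ and $H'[S]$ are equivalent. Then (5) and (F4) contradict (A3). □

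### 3.3 Bounds on the Undetermined Entries

We now bound $p$ from above. The reason such a bound exists is that each direction in $Q_{\ell m}$ creates a tangent direction among the entries indexed by $L\cup R$.

**Lemma 3.6.** *Let $I,J\subset L\cup R$ be finite and let $C\in Q_{\ell m}$. Then*

$$\Psi_{\ell m}(C)=H[I,\ell]\,ECE\,H[m,J]-H[I,m]\,EC^{\top}E\,H[\ell,J]\tag{6}$$

*lies in the tangent space of $H[I,J]$. Consequently, if $B\subset L\cup R$ is finite, $S\subset\Lambda$ has size $t$, and $\operatorname{rank}H[S,B]\ge2t-e$, then*

$$\dim H[B]\ge p\binom t2-4et.\tag{7}$$

*Proof.* Restrict $H$ to $I\cup J\cup\{\ell,m\}$. Let $E_\ell$ have diagonal block $E$ at $\ell$ and zeros elsewhere. By (A2), every relation $\pi$ of $H[I,J]$ holds on the corresponding block of $(H^{-1}+\lambda E_\ell+\mu E_m)^{-1}$. Modulo $\lambda^2$ and $\mu^2$, this inverse is

$$H-\lambda HE_\ell H-\mu HE_mH+\lambda\mu\,(HE_\ell HE_mH+HE_mHE_\ell H).$$

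The coefficient of $\lambda\mu$ in $\pi$ is $d\pi(\Psi_{\ell m}(H_{\ell m}))$ plus a second-derivative term that belongs to $\mathbb K_{\{\ell,m\}}$. This coefficient vanishes. Hence $d\pi\circ\Psi_{\ell m}$ is one of the forms defining $Q_{\ell m}$, which proves the first assertion.

For the second, take $I=J=B$. A sum of matrices (6) over the pairs of $S$ has the form $H[B,S]\,\widehat C\,H[S,B]$, where $\widehat C$ ranges over a space of dimension $p\binom t2$. On all $2t\times2t$ matrices, this map has a kernel of dimension at most $4t^2-(2t-e)^2\le4et$. Apply (F2). □

Let $r(i,j)=\operatorname{rank}G[I,J]$, where $I<J$ have sizes $i$ and $j$. This function is concave in each argument. Let $\alpha$ and $\beta$ be the slopes of the limits $r(i,\infty)$ and $r(\infty,j)$. Both lie in $\{0,1,2\}$, and each is zero exactly when $r$ is bounded.

**Lemma 3.7.** *No admissible array has $\alpha=\beta=2$.*

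*Proof.* Otherwise $r(i,\infty)=2i$ and $r(\infty,j)=2j$. If $r(t,t)<2t$, concavity gives
$$r(t,t)<r(t+1,t)<r(t+1,t+1).$$
Induction yields $r(t,t)\ge2t-2$. Take $B\subset L$ and $S\subset\Lambda$, both of size $t$. Then (7) applies with $e=2+2|U|$. Comparison with Lemma 3.3 as $t\to\infty$ gives $p\le q$, contrary to Lemma 3.5. □

For the rest of this subsection, assume that $G$ is rank-preserving. Then $\operatorname{rank}H[I,J]=r(|I|,|J|)$ for all finite $I<J$ in the window.

For $\Theta=R$, $L$, and $L\cup R$, the rank of $H[S,\Theta]$, $S\subset\Lambda$, depends only on $|S|$. The respective slopes are $\alpha$, $\beta$, and a number that we call $\sigma$. Define

$$\mathcal B_\ell(\Theta)=\{b\in\mathbb L^2:\ b^{\top}H[\ell,\Theta]\text{ is in the row span of }H[\Lambda\setminus\ell,\Theta]\}.$$

Its dimension is $2$ minus the corresponding slope, and $\mathcal B_\ell(L\cup R)\subseteq\mathcal B_\ell(L)\cap\mathcal B_\ell(R)$.

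**Lemma 3.8.**

(i) *For each $\Theta$, the rows $b^{\top}H[\ell,\Theta]$ with $\ell\in\Lambda$ and $b\in\mathcal B_\ell(\Theta)$ span a finite-dimensional space.*

(ii) *The space $\mathcal B_\ell(R)$ has a basis over $\mathbb K_{\{\ell\}}$. For $b$ in this basis and $m>\ell$ in $\Lambda$, the entries of $b^{\top}H_{\ell m}$ lie in $\mathbb K_{\{\ell,m\}}$. The same holds for $\mathcal B_\ell(L)$ and $m<\ell$. In particular, $p\le\alpha\beta$.*

*Proof.* (i) Let $s$ be the slope. For large $t$, any $t$ block rows have rank $st+h$ with $h$ constant, so their dependencies form a space of dimension $(2-s)t-h$. Every dependency has its $\ell$-component in $\mathcal B_\ell(\Theta)$. The $(2-s)t$ rows obtained from bases of these spaces therefore have rank $h$.

(ii) Choose a finite $I\subset L$ so large that all further increments of $r(\cdot,\infty)$ equal $\alpha$. The vectors $b$ that satisfy

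$$b^{\top}H[\ell,R]=\theta^{\top}H[I,R]\quad\text{for some }\theta\tag{8}$$

form a space of dimension $2-\alpha$. Adding indices of $\Lambda\setminus\ell$ to $I$ does not change this dimension, so the space is $\mathcal B_\ell(R)$. System (8) is defined over $\mathbb K_{\{\ell\}}$.

For $m>\ell$, both $H[I\cup\ell,R]$ and $H[I\cup\ell,m\cup R]$ have rank $r(|I|+1,\infty)$. The dependency (8) thus extends to $b^{\top}H_{\ell m}=\theta^{\top}H[I,m]$, as required. Reversing the order proves the statement for $L$. Finally, each $C\in Q_{\ell m}$ is annihilated on the left by $\mathcal B_\ell(R)$ and on the right by $\mathcal B_m(L)$, so $p\le\alpha\beta$. □

**Lemma 3.9.** *We have $\sigma=1$.*

*Proof.* If $\sigma=0$, then $\alpha=0$ and $p=0$, contrary to Lemma 3.5.

Suppose $\sigma=2$. For $S\subset\Lambda$ of size $t$, a column basis gives a set $B\subset L\cup R$ with $|B|\le2t$ and $\operatorname{rank}H[S,B]=2t$. Inequality (7) and Lemma 3.3 imply $p\le4q$. Since $p>q$, we get $q\ge1$ and $p\ge2$. By Lemmas 3.7 and 3.8, and after reversing the order if necessary, only the case

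$$\alpha=1,\quad\beta=2,\quad p=2,\quad q=1$$

remains.

Let $b_\ell$ span $\mathcal B_\ell(R)$. Then $Q_{\ell m}$ consists of all matrices $C=Eb_\ell v^{\top}$. For $I\subset L$ and $J\subset R$, the first term of (6) is

$$-\big(H[I,\ell]b_\ell\big)\big(v^{\top}EH[m,J]\big).$$

The rows of the second term are multiples of $b_\ell^{\top}H[\ell,J]$. By Lemma 3.8(i), they lie in a space of dimension at most a constant $h$.

Take $t$ indices $\ell$. Since $\beta=2$, the columns $H[L,\ell]b_\ell$ are independent, and they remain so on some $I\subset L$ with $|I|\le t$. Take $|J|=t$. Again since $\beta=2$, the rows of $H[m,J]$, for $m\in\Lambda$ beyond the chosen indices, span $\mathbb L^{2t}$. The matrices (6) therefore span a space of dimension at least $t(2t-h)$. By (F2) and Lemma 3.3, $q\ge2$, a contradiction. □

### 3.4 The Nullity Theorem

**Theorem 3.10.** *For every $D$ there is a $c=c(D)$ such that, over every algebraically closed field, every $c$-stable alternating matrix $A$ with at least $c$ indices has $\nu(A)>D$.*

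*Proof.* Otherwise choose a counterexample for every $c$ and apply Lemma 3.2. By (3), stability makes the resulting admissible array rank-preserving. Take a terminal window $H$. Lemma 3.9 gives $\sigma=1$. Hence $r$ is unbounded, and the three spaces $\mathcal B_\ell(\Theta)$ are one and the same line.

In each block $\ell\in\Lambda$, change basis by a matrix of determinant one over $\mathbb K_{\{\ell\}}$ so that this line is the second coordinate axis. Such changes preserve $E$, block ranks, and the nullities in (A3). Listing first coordinates before second coordinates, write

$$H[\Lambda]=\begin{pmatrix}\Gamma&N\\-N^{\top}&\Phi\end{pmatrix}.$$

By Lemma 3.8(ii), $N[S]$ and $\Phi[S]$ have entries in $\mathbb K_S$.

On the columns $L\cup R$, the second rows span a space of finite dimension $h$, and the first rows are independent modulo that space. Choose a set $P$ of $h$ indices whose second rows form a basis of it. For $\ell\in\Lambda\setminus P$, subtract from the second row of block $\ell$ the combination of these $h$ rows that makes it vanish on $L\cup R$. Denote the resulting entries in block column $j$ by $(\xi_{\ell j},\phi_{\ell j})$. We claim that, for distinct $\ell,j\in\Lambda\setminus P$,

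$$\phi_{\ell j}=0\qquad\text{and}\qquad\xi_{\ell j}\phi_{jj}=0.\tag{9}$$

Choose a finite $B\subset L\cup R$ on which the block rows $P\cup\{\ell,j\}$ attain their rank $2h+2$. In $H[P\cup\{\ell,j\},B\cup j]$, add $zE$ to block $(j,j)$. By Lemma 3.1, the Schur complement of that block has rank at most $\operatorname{rank}H[P\cup\ell,B]=2h+1$. The whole matrix thus has rank at most $2h+3$. Row reduction shows that its rank is

$$2h+2+\operatorname{rank}\begin{pmatrix}\xi_{\ell j}&\phi_{\ell j}\\ \xi_{jj}-z&\phi_{jj}\end{pmatrix}.$$

The determinant of the displayed matrix vanishes identically in $z$, which proves (9). Two cases remain. In them, $y$ and $z$ also denote the diagonal matrices with entries $y_j$ and $z_j$.

**Case 1: infinitely many $j$ have $\phi_{jj}=0$.** On these indices, (9) gives $\operatorname{rank}\Phi\le h$. For any finite set $S$ of them,

$$\mathrm{Id}+H[S]Y=\begin{pmatrix}\mathrm{Id}-Ny&\Gamma y\\-\Phi y&\mathrm{Id}-N^{\top}y\end{pmatrix}.$$

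The two diagonal blocks have the same nullity $\eta$. Hence, whatever $\Gamma$ may be,

$$\eta-h\le\operatorname{null}(\mathrm{Id}+H[S]Y)\le2\eta+h.\tag{10}$$

Choose $S$ and $U'$ among these indices as in (5), with $k>2D'+3h$. Apply to $H'[S]$ the images under $\iota$ of our changes of basis. Since $H'$ specializes $H$, the result has $\iota(N[S])$ and $\iota(\Phi[S])$ in place of $N[S]$ and $\Phi[S]$. The upper bound in (10), applied to $H'$, gives

$$\operatorname{null}(\mathrm{Id}-\iota(N[S])y)\ge(k-h)/2.$$

By (F4), the same holds for $N[S]$ and some other $y$. The lower bound in (10) now gives nullity at least $(k-3h)/2>D'$, contrary to (A3).

**Case 2: infinitely many $j$ have $\phi_{jj}\ne0$.** Restrict to these indices, and put $\Xi=\operatorname{diag}(\xi_{jj})$ and $\Phi_0=\operatorname{diag}(\phi_{jj})$. By (9), the matrices $[-N^{\top}\ \ \Phi]$ and $[\Xi\ \ \Phi_0]$ differ by rank at most $h$. Since $\Phi+\Phi^{\top}=0$, the matrix $2\Phi_0$ has rank at most $2h$. The characteristic is therefore two.

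For finite $S$, the matrix $H[S]+Z$ differs by rank at most $2h$ from

$$\begin{pmatrix}\Gamma&z+\Xi\\z+\Xi&\Phi_0\end{pmatrix}.$$

The latter has the nullity of $\Gamma^*+z^2\Phi_0^{-1}$, where $\Gamma^*=\Gamma+\Xi^2\Phi_0^{-1}$. For invertible $Z$, (A3) gives $\operatorname{null}(H[S]+Z)\le D'$. Thus adding any invertible diagonal matrix to any $\Gamma^*[S]$ gives nullity at most $D'+2h$.

The matrix $\Gamma^*$ is symmetric, and $\operatorname{rank}\Gamma^*[I,J]\ge r(|I|,|J|)-2h$ for $I<J$. It therefore has arbitrarily large invertible principal submatrices. For such a submatrix put $V=\Gamma^*[S]^{-1}$. If $y$ has support $S'$, then

$$\operatorname{null}(V+y)=\operatorname{null}\big(\Gamma^*[S']+y[S']^{-1}\big)\le D'+2h.$$

So the matrices $\begin{pmatrix}0&V\\-V^{\top}&0\end{pmatrix}$ have $\nu\le2D'+4h$.

Apply Lemma 3.2 to them. Since $(V+y)^{-1}$ equals $\Gamma^*[S]$ at $y=0$, we obtain an admissible array $\begin{pmatrix}0&-\Pi^{\top}\\ \Pi&0\end{pmatrix}$ in which the ranks of $\Pi[I,J]$ and of $\Pi[J,I]$, for $I<J$, are both unbounded. By (F3), each contributes one to both slopes. Hence this array has $\alpha=\beta=2$. This contradicts Lemma 3.7, which did not assume rank preservation. □

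## 4 Necessary and Sufficient Condition for Linearizability

### 4.1 Characterizing All Valid Equations

Let $\chi_S$ denote the incidence vector of $S$.

**Theorem 4.1.** *Let $c=c(4d)$. Let $X$ be any nonempty set of the form (1), over any field, and let $a$ be $c$-generic. A multilinear equation $g=0$ of degree at most $d$ is valid if and only if*

$$F_g(a+\chi_S)=0\qquad\forall\,S\subseteq\{1,\ldots,n\},\ |S|<c.\tag{11}$$

*Proof.* Necessity is clear. Suppose that (11) holds and $F_g\ne0$. The polynomial $F_g(a+t)$ is multilinear in $t$. By inclusion-exclusion it has no monomial of degree below $c$. Choose a monomial with inclusion-minimal support $T$. Then $|T|\ge c$, and for $t$ supported on $T$,

$$F_g(a+t)=\lambda\prod_{j\in T}t_j,\qquad\lambda\ne0.\tag{12}$$

Put $A=A(a)[T]$ and $t_j=-1/y_j$. We show that $A$ contradicts Theorem 3.10.

1. *$A$ is $c$-stable.* For $T'\subseteq T$ and $t$ supported on $T'$, the Woodbury identity gives
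$$(A[T']+Y)^{-1}=Y^{-1}-Y^{-1}A(a+t)[T']\,Y^{-1}.$$
For disjoint $I,J\subseteq T'$, its $[I,J]$ block has the rank of $A(a+t)[I,J]$. This rank lies between the rank at $a$ and the generic rank. The two coincide when $|I|,|J|\le c$.

2. *$\nu(A)\le4d$.* Let $W_T$ consist of the column pairs indexed by $T$, and put
$$\mathcal K(y)=\begin{pmatrix}K(a)&W_T\\-W_T^{\top}&Y\end{pmatrix}.$$
The two Schur complements give
$$\operatorname{null}\mathcal K(y)=\operatorname{null}(A+Y),\qquad \operatorname{Pf}\mathcal K(y)=\operatorname{Pf}K(a+t)\prod_{j\in T}y_j.$$
Setting $z_j=0$ for $j\in\Delta$ amounts to replacing those column pairs of $W$ by zero. This changes $\mathcal K(y)$ by a matrix of rank at most $4|\Delta|$. By (2) and (12), a linear combination of the Pfaffians of the changed matrices is a nonzero constant, as a polynomial in $y$. At every $y$ over the algebraic closure, one of them is therefore invertible. Hence $\operatorname{null}\mathcal K(y)\le4d$. □

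**Lemma 4.2.** *For fixed $c$ and nonempty $X$ of type (M) or (I), a $c$-generic point can be found in deterministic polynomial time.*

*Proof.* We list polynomially many determinants of degree at most $2\rho$ in $z$, such that it suffices to keep the nonzero ones nonzero at $a$. For each, we decide whether it is nonzero and, if so, find a point where it is nonzero.

For type (M), a minor of $A(z)$ of order $i$ is either zero or, by Jacobi's identity, a signed minor of $K(z)$ of order $2\rho-i$ divided by $\det K(z)$. List these minors of $K$ for $0\le i\le2c$.

We use the following result of Cunningham and Geelen [4]. Let $V_0,V_1,V_2$ be disjoint vertex sets with $|V_1|=|V_2|$. A *perfect path-matching* partitions their union into $V_1$–$V_2$ paths with interiors in $V_0$ and single edges within $V_0$. The minor of the Tutte matrix with rows $V_0\cup V_1$ and columns $V_0\cup V_2$ is nonzero exactly when a perfect path-matching exists, and one can be found in polynomial time. At the incidence vector of a perfect path-matching, the determinant has a single nonzero term and equals $\pm1$. So this supplies the required points over every field.

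For type (I), put $M=M_1\operatorname{diag}(z)M_2^{\top}$. Every nonzero minor of $A(z)$ is, up to sign, a product of two minors of $M_2^{\top}M^{-1}M_1$. The minor with rows $I$ and columns $J$, multiplied by $\det M$, is a bordered determinant. By the Cauchy–Binet formula it equals

$$\pm\sum_{|x|=\rho-|I|}\det\big[(M_1)_x\ \ (M_1)_J\big]\,\det\big[(M_2)_x\ \ (M_2)_I\big]\,z^x.$$

List these for $0\le|I|=|J|\le2c$. Matroid intersection [8] finds an $x$ with nonzero coefficient if one exists. The sum is then nonzero at $z=x$.

Suppose $m$ of the listed determinants are nonzero. Interpolate a curve of degree below $m$ through the $m$ points found. Along this curve, the product of the determinants is a nonzero univariate polynomial of degree at most $2\rho m^2$. One of any $2\rho m^2+1$ parameter values therefore gives $a$. Over $\mathbb Q$, consecutive integers as nodes and parameter values keep all bit lengths polynomial. Over a fixed finite field, use an extension with polynomially many elements, found by exhaustive search. □

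We can now state the main result.

**Theorem 4.3.** *Fix $d$, and let $\mathbb F$ be $\mathbb Q$ or a fixed finite field. For every nonempty $X$ of type (M) or (I), one can compute in deterministic polynomial time:*

(i) *a basis of the valid multilinear equations of degree at most $d$;*

(ii) *a set $X_0\subseteq X$ whose lifted points form an affine basis for the lifted points of $X$.*

*Proof.* By Lemma 4.2 and (2), condition (11) is an explicit linear system of polynomial size in the coefficients $g_\Delta$. If an extension field was used, expand each equation in a basis over $\mathbb F$. By Theorem 4.1, a basis of the solution space gives (i).

Given an equation $g=0$ that is not valid, we can also find a violating point. Examine the $n$ elements in turn, and delete an element if $g=0$ remains invalid without it. Deletion preserves the types (M) and (I). At the end every violating solution uses all remaining elements, so those elements form a violating solution.

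For (ii), begin with $X_0=\emptyset$. Compute a basis of the equations of degree at most $d$ that hold on $X_0$. If one of them is not valid, add a violating point to $X_0$ and repeat. Each step raises the rank of the lifted points, so there are at most $\sum_{i\le d}\binom ni$ steps. □

### 4.2 The Condition for Linearizability

Let Problem R be the linear program that minimizes the lifted form of $f$ over the variables $(x,w)$, subject to the equations of Theorem 4.3(i) and to $0\le x\le1$. The variables $w$ are otherwise free.

**Corollary 4.4.** *Fix $d$, let $\mathbb F=\mathbb Q$, and let $X$ be nonempty and of type (M) or (I). The following are equivalent.*

(a) *Problem P is linearizable.*

(b) *Some affine function agrees with $f$ on $X_0$.*

(c) *Problem R is bounded.*

*In deterministic polynomial time one can decide these conditions, find a linearization when one exists, and compute a basis of all linearizable objectives of degree at most $d$.*

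*Proof.* We may assume $d\ge1$. An equation of degree at most $d$ holds on $X$ exactly when it holds on $X_0$. This proves that (a) and (b) are equivalent, and it reduces the algorithmic assertions to linear algebra.

The equations of Problem R define the affine hull of the lifted points. Under (a), the objective is an affine function of $x$ on this hull, so R is bounded. Conversely, if R is bounded, its objective is constant along every direction of the hull that leaves $x$ fixed. It is therefore an affine function of $x$ on the hull, which gives (a). □

Working over finite fields yields another consequence.

**Corollary 4.5.** *Fix $d$, $k$, and a prime $p$. Given a graph and integer polynomials $g_1,\ldots,g_k$ of degree at most $d$ in its edge variables, one can, in deterministic polynomial time, find a perfect matching with $g_i(x)\equiv0\pmod p$ for all $i$, or determine that none exists.*

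*Proof.* Over $\mathbb F_p$, the product $\prod_i(1-g_i^{\,p-1})$ is nonzero exactly at the desired matchings. Its multilinear reduction has degree at most $kd(p-1)$. Evaluate it on the set $X_0$ computed for that degree. □

Two remarks close this section. First, the results pass to the image of $X$ under a given affine map, because composition with that map does not raise degrees. Through the usual reductions to perfect matching, they cover subgraphs with prescribed degrees and 0-1 network flows.

Second, the theorem contains the test for Pfaffian orientations. Number the vertices of an oriented graph. The sign of a perfect matching is $(-1)^{g(x)}$, where the quadratic $g$ counts its crossing pairs of edges and its edges directed toward the smaller end. The orientation is Pfaffian exactly when $g$ is constant modulo 2, which is decided by the case $d=2$, $\mathbb F=\mathbb F_2$. The reduction of [18] converts such a test into a recognition algorithm for Pfaffian graphs.

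## 5 Conclusions and Future Research

The work [19] shows for the QAP that a complete set of valid equations in the RLT variable space settles linearizability. We have shown that such a set is computable in deterministic polynomial time at every fixed level, for the perfect matchings of any graph and the common bases of any two represented matroids, over the rationals or a fixed finite field.

Three questions remain. The constant $c(D)$ comes from compactness, so the algorithm is theoretical and does not compete with the specialized methods of [3, 11, 19]. A small explicit bound in Theorem 3.10 would improve it with no other change. Next, Theorem 4.1 holds for arbitrary linear matroid parity, but we construct the required generic point only for types (M) and (I). Finally, our equations lie in the RLT variable space, but we do not show that they follow from the RLT constraints. It would be interesting to know whether, for bipartite graphs, some level depending only on $d$ implies them all.

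## 6 Appendix

**Lemma 6.1.** *Let $k\ge2$ be even, and let $A$ be an alternating block matrix with $\binom k2$ indices over an algebraically closed field $\Omega$. There are a set $S$ of indices and $y\in\Omega^S$ with $\operatorname{null}(A[S]+Y)\ge k$.*

*Proof.* Identify the indices with the pairs $i<j$ in $\{1,\ldots,k\}$. Let $\mathcal N$ be the $k$-dimensional space of vectors whose block $(i,j)$ is $(x_i,x_j)$, for $x\in\Omega^k$. Its codimension is even, so some alternating matrix $A_0$ has kernel $\mathcal N$.

Consider the map $(P,y)\mapsto P^{\top}A_0P-Y$ into the alternating matrices. At $(\mathrm{Id},0)$, variations of $P$ give all alternating forms that vanish on $\mathcal N\times\mathcal N$. Variations of $y$ restrict on $\mathcal N$ to the forms $x_i\wedge x_j$, which span all alternating forms there. The differential is thus surjective, and the image is dense. So the conclusion holds, with $S$ the full index set, for a dense set of matrices $A$.

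Now take one point $(\lambda_\ell:\mu_\ell)$ of the projective line for each index. The condition

$$\operatorname{null}\big(\operatorname{diag}(\lambda_\ell\,\mathrm{Id}_2)\,A+\operatorname{diag}(\mu_\ell E)\big)\ge k$$

is closed. Projection along projective lines is a closed map, so the condition has a solution for every $A$. Put $S=\{\ell:\lambda_\ell\ne0\}$ and $y_\ell=\mu_\ell/\lambda_\ell$. The kernel vectors vanish outside $S$, and their restrictions to $S$ lie in the kernel of $A[S]+Y$. □

**Lemma 6.2.** *Every admissible array has a terminal window.*

*Proof.* Otherwise there is an infinite sequence of windows, each a proper specialization of its predecessor when indices are matched in order. In each window choose increasing sequences from $L$, $\Lambda$, and $R$, and group their $i$th terms. This gives a matrix of $6\times6$ blocks indexed by the positive integers. It satisfies (A1) and determines all relations of the window.

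Order the entries of the blocks $(i,j)$, $i\le j$, by $j$, then by $i$, then by position within the block. Call an entry *dependent* if it is algebraic over the earlier entries. The dimension on the first $s$ indices is the number of entries with $j\le s$ that are not dependent.

Increasing maps of the indices preserve this order, and so they carry dependent entries to dependent entries. Hence, for each position within an off-diagonal block, the pairs $(i-1,j-i-1)$ at which it is dependent are the exponents of a monomial ideal in two variables. Each position within a diagonal block similarly gives a monomial ideal in one variable.

Maclagan [13] proved that the monomial ideals in a fixed number of variables contain no infinite antichain. They also contain no infinite strictly increasing chain. By Ramsey's theorem we can therefore pass to an infinite subsequence of windows along which each of our finitely many ideals is nonincreasing. Along this subsequence, the dimension on the first $s$ indices is nondecreasing for every $s$. By (F1) these windows are equivalent, a contradiction. □
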